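# What Can Large Factor Models Learn? Squared Spectra, Weak Factors, and Pricing Without Predicting

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiong (2026) shows that, with Gaussian returns, the all-inclusive ridge estimator of the stochastic discount factor (SDF) loses the $k$-th principal component (PC) once $\sum_{j>k}\lambda_j/\lambda_k$ is large relative to the sample size $T$. We show that this loss is avoidable, and we determine the loss that is not. The governing quantity is
$$D_k=k+\sum_{j>k}\lambda_j^2/\lambda_k^2 .$$
Assuming only independent dates and bounded kurtosis, one tuning-free estimator prices as well as the best SDF in the top $k$ *population* PCs, up to $\sqrt{(D_k+\log T)/T}$, for every $k$ and any number of factors. The rate $\sqrt{D_k/T}$ is minimax optimal for every spectrum. Under a volatility floor, the boundary $D_k\asymp T$ also holds distribution by distribution for all kernel methods. At the eigenvalue decay calibrated to U.S. data, stochastic volatility can defeat every ridge penalty, of either sign, with $T^{2+\eta}$ factors, while our estimator tolerates $e^{o(T)}$. Finally, in a panel of $N$ stocks whose loadings have $P$ unrestricted coefficients, the SDF can be learned up to $P\asymp N^2T$, although expected returns cannot be learned beyond $P\asymp NT$.

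## 1 Introduction

Large factor models estimate an SDF from hundreds of thousands of factors and a few hundred months of returns (Didisheim et al., 2024). Xiong (2026) describes what ridge regression does with such a library. The low-variance PC factors form an *overfitting space*, whose premia are lost and whose total variance acts as an extra penalty on the other factors. A negative penalty offsets part of this *self-induced regularization*. These findings concern one estimator and Gaussian returns. They leave open how much of the cost of a large library an investor really has to pay.

First, which weak factors can be priced by some method, and how many noise factors can that method withstand? Second, is negative ridge the right remedy when volatility is random? Third, factors are portfolios of stocks. How complex a relation between characteristics and returns can a panel of $N$ stocks and $T$ dates support?

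### 1.1 Main Results

Our central finding is that **the cost of complexity is set by the squared spectrum**. Theorem 1 gives a finite-sample bound in terms of $D_k$. It requires no eigenvalue gap, no bound on the dimension or condition number, and no independence across factors. Theorem 2 gives a matching lower bound for all estimators and every spectrum. Theorem 3 gives a converse for each individual distribution. They lead to the following answers.

(i) **Noise and weak factors.** The top $k$ PCs can be priced uniformly if and only if $D_k=o(T)$. Noise factors do harm through their squared variances, so their total variance may be arbitrarily large.

(ii) **Negative ridge.** Under stochastic volatility every scalar penalty can fail, even when the penalty and the leverage are chosen with hindsight. The resulting gap in feasible library size is exponential (Proposition 1).

(iii) **Pricing without predicting.** A model may have many more parameters than the panel has observations and still price every asset correctly. When $NT\ll P\ll N^2T$, the SDF is learnable while every return forecast is asymptotically uncorrelated with expected returns (Theorem 4).

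### 1.2 Comparison to Prior Work

#### 1.2.1 Benign Overfitting and Negative Ridge

Self-induced regularization was identified in linear regression by Bartlett et al. (2020) and Kobak et al. (2020). Tsigler and Bartlett (2023) show that, for independent sub-Gaussian coordinates, negative ridge can lower the effective penalty to a level involving $\sum_{j>k}\lambda_j^2$. Their argument needs the tail Gram matrix to be close to a multiple of the identity. Random volatility destroys that property, and Shamir (2023) shows that the resulting bias can be permanent.

Recent work studies signed and general spectral filters (Zhao, 2026; Cheng, 2026), the recalibration of attenuated predictors (Ranade and Sahai, 2026), and the optimality of principal component regression (PCR) among monotone filters (Kim et al., 2026). Our estimator is not a filter of the sample covariance, and our upper bound uses only four moments.

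#### 1.2.2 Principal Components from a Split Sample

The first step of our estimator is the singular value decomposition of the *cross data matrix*, due to Yata and Aoshima (2010, 2013). This is the closest earlier work. For non-Gaussian data with a fixed number of separated spikes, they prove consistency of eigenvalues, directions and scores under conditions on the squared tail eigenvalues. Jones (2001), Zhang et al. (2022) and Zhou and Chen (2025) instead correct the diagonal of the Gram matrix in low-rank models.

We add a finite-sample rate with no low-rank or gap condition, valid for $k$ up to order $T$, together with adaptation to $k$ and matching lower bounds.

### 1.3 Additional Literature

For one factor of strength $\lambda$ among $P$ assets, Giglio et al. (2025) show that PCA and ridge estimators of risk premia are inconsistent unless $P/(\lambda T)\to0$. Their remedy selects assets on which the factor is strong. Our condition is $P/(\lambda^2T)\to0$, with no such subset required. This is the scale of the spiked-covariance transition of Baik et al. (2005). Anatolyev and Mikusheva (2022) use sample splitting for weak factors in two-pass regressions. Chen et al. (2025) bound the limits to learning of linear return predictors.

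Characteristic-based estimators such as those of Fan et al. (2016) and Kelly et al. (2019) work in regimes where loadings can be estimated. Theorem 4 concerns a regime where they cannot. A related separation is known in clustering, where labels can be recovered without estimating the centers (Ndaoud, 2022).

### 1.4 Mathematical Notation

Write $\|u\|_A^2=u^\top Au$, $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. The constants $C,c>0$, and those implicit in $\lesssim$ and $\asymp$, are universal unless stated otherwise.

## 2 Model

### 2.1 The SDF Estimation Problem

We observe factor returns $F_1,\dots,F_T\in\mathbb R^P$, stacked as the rows of $\mathbb F$. Let $\mu=\mathbb E F$ and $\Omega=\mathbb E FF^\top\succ0$. The SDF $1-\beta^\top F$ prices all factors when $\beta=\beta^*:=\Omega^{-1}\mu$. For any other $\beta$, the Hansen–Jagannathan distance is
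$$\delta(\beta)=\|\mu-\Omega\beta\|_{\Omega^{-1}}=\|\beta-\beta^*\|_\Omega .$$
Since $\beta^{*\top}F$ is the $L^2$ projection of the constant 1, we have $\|\beta^*\|_\Omega\le1$.

**Assumption 1 (Bounded kurtosis).** The $F_t$ are i.i.d., and $\mathbb E(u^\top F)^4\le\kappa\,(u^\top\Omega u)^2$ for all $u$.

Gaussian returns satisfy this with $\kappa=3$. The assumption allows fat tails, random volatilities and correlations, and premia that depend on them.

### 2.2 The Cross-PC Estimator

The all-inclusive ridge estimator is $\hat\beta^{\rm all}(z)=\mathbb F^\top(\mathbb F\mathbb F^\top+TzI)^{-1}\mathbf 1$. Self-induced regularization enters through the diagonal entries $\|F_t\|^2$, to which every factor contributes its variance. We therefore extract factors using only products of returns from different dates.

Let $T\ge4$ and $n=\lfloor T/4\rfloor$. Take four disjoint blocks $\mathbb F_1,\dots,\mathbb F_4$ of $n$ rows each.

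1. Let $v_1,\dots,v_n$ be the right singular vectors of $G=\mathbb F_2\mathbb F_1^\top/n$, ordered by decreasing singular value. Set $W_m=\operatorname{span}\{\mathbb F_1^\top v_1,\dots,\mathbb F_1^\top v_m\}$.
2. Let $\hat\beta^{(m)}$ minimize $\|\mathbf 1-\mathbb F_3\beta\|$ over $\beta\in W_m$.
3. Let $\hat\beta^{\rm cross}$ minimize $\|\mathbf 1-\mathbb F_4\beta\|$ over the span of the $\hat\beta^{(m)}$ for which $m\le n$ is a power of two.

Ties are broken by any fixed measurable rule. The procedure has no tuning parameter and uses only inner products of return vectors.

## 3 Theoretical Results: Pricing Error Bounds

### 3.1 Benchmarks in the PC Factor Space

Let $\lambda_1\ge\dots\ge\lambda_P$ be the eigenvalues of $\Omega$, let $\Lambda=\operatorname{diag}(\lambda_j)$, and let $H_k$ be the span of $k$ leading eigenvectors. Our benchmark is
$$\delta_k=\min_{\beta\in H_k}\delta(\beta),\qquad 0\le k\le P .$$
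This is the error of an investor who knows the top $k$ population PCs and their premia.

**Definition 1 (Pricing dimension).** Set $D_0=0$ and, for $k\ge1$,
$$D_k=\sum_{j=1}^P\Big(1\wedge\frac{\lambda_j^2}{\lambda_k^2}\Big)=k+\sum_{j>k}\frac{\lambda_j^2}{\lambda_k^2}.$$

### 3.2 Main Results: Matching Non-Asymptotic Bounds

**Theorem 1 (Upper bound).** *Suppose Assumption 1 holds.*

*(1) For every $k\ge1$ and every integer $m$ with $16D_k\le m\le n$,*
$$\mathbb E\Big[1\wedge\big(\delta(\hat\beta^{(m)})-\delta_k\big)_+^2\Big]\le C\kappa^2\,\frac mT .$$

*(2) For every $k\in\{0,\dots,P\}$,*
$$\mathbb E\Big[1\wedge\big(\delta(\hat\beta^{\rm cross})-\delta_k\big)_+^2\Big]\le C\kappa^2\,\frac{D_k+\log T}{T}.$$

Truncation at 1 is natural because the constant SDF already has $\delta\le1$. Markov's inequality converts these statements into bounds in probability.

For the converse, fix any $\lambda_1\ge\dots\ge\lambda_P>0$ and $1\le k\le P$. Let $\mathcal G(\lambda,k)$ contain the Gaussian laws such that:

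- the maximal Sharpe ratio is at most 1;
- the $k$-th eigenvalue of $\Omega$ is at least $\lambda_k$, and its $j$-th eigenvalue is at most $\lambda_j$ for $j>k$;
- $\delta_k=0$.

**Theorem 2 (Minimax rate for every spectrum).** *With $D_k$ computed from $\lambda$ and the infimum taken over all estimators,*
$$\inf_{\hat\beta}\ \sup_{\mathcal G(\lambda,k)}\ \mathbb E\big[1\wedge\delta^2(\hat\beta)\big]\ \asymp\ 1\wedge\frac{D_k}{T}.$$

Theorem 2 is a worst-case statement. The next result concerns each distribution separately. Ridge with any penalty, PCR, partial least squares and gradient descent from zero all return portfolios in the span of the data. None of them can beat
$$\delta_T^{\rm span}=\min\{\delta(\beta):\beta\in\operatorname{span}(F_1,\dots,F_T)\}.$$
Lower bounds through the span go back to Warmuth and Vishwanathan (2005).

**Assumption 2 (Volatility floor).** For some $c_0\in(0,1]$, $F$ has the law of $F'+\sqrt{c_0}\,\Omega^{1/2}g$, where $g$ is standard Gaussian and independent of $F'$.

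This holds whenever returns are Gaussian conditional on a latent state, with conditional covariance at least $c_0\Omega$.

**Theorem 3 (The unlearnable space).** *For i.i.d. returns satisfying Assumption 2 and every $1\le k\le P$,*
$$\mathbb E\big(\delta_{k-1}-\delta_T^{\rm span}\big)_+^2\le\frac{C}{c_0}\,\frac{T}{D_k}.$$

### 3.3 Interpretations of the Main Results

Theorems 1 and 3 locate the same boundary from opposite sides. Premia on PCs with $D_k\ll T$ are recovered. Premia on PCs with $D_k\gg T$ are lost to every kernel method, however it is tuned.

Let $r(A)=\operatorname{tr}A/\|A\|$ denote effective rank. The overfitting space of Xiong (2026) is a tail of the spectrum with $r(\Lambda_{[k+1:P]})\gg T$. Since
$$D_k=k-1+r\big(\Lambda_{[k:P]}^2\big),$$
the intrinsic boundary is obtained by *squaring the spectrum before taking its effective rank*.

**Corollary 1 (Self-adaptivity).** *Suppose Assumptions 1 and 2 hold, and compute $\hat\beta^{\rm cross}$ from $T'\ge T$ observations. Then*
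$$\mathbb E\Big[1\wedge\big(\delta(\hat\beta^{\rm cross})-\delta_T^{\rm span}\big)_+^2\Big]\le C(\kappa^2+c_0^{-1})\sqrt{T/T'} .$$

*Proof.* Let $k$ be the largest index with $D_k\le\sqrt{TT'}$. Apply Theorem 1 at $k$ and Theorem 3 at $k+1$. If $k=P$, then $\delta_k=0$ and Theorem 3 is not needed. ∎

Thus, whenever some kernel method is consistent, the cross-PC estimator is consistent with a sample larger by any diverging factor.

**Remark 1 (Serial dependence).** For a stationary sequence with $\beta$-mixing coefficients $b(\tau)$, keep every $\tau$-th date. The retained sample is within $Tb(\tau)$ of an i.i.d. sample in total variation (Yu, 1994). Theorem 1 then holds with $\lfloor T/\tau\rfloor$ in place of $T$ and an added term $Tb(\tau)$.

**Remark 2 (General regression).** The proof of Theorem 1 uses the response $Y\equiv1$ only through $\mathbb EY^4\le1$. The theorem therefore holds for any misspecified linear regression with such a response.

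## 4 Applications of Pricing Error Bounds

### 4.1 Role of Noise Factors and Weak Factors

The table compares the quantity behind self-induced regularization with $D_k$. Constants may depend on $\alpha$.

| Spectrum | $k+\sum_{j>k}\lambda_j/\lambda_k$ | $D_k$ |
|---|---|---|
| $k$ eigenvalues $\lambda\ge1$, the rest 1 | $k+(P-k)/\lambda$ | $k+(P-k)/\lambda^2$ |
| $j^{-\alpha}$, $\frac12<\alpha<1$ | $k^\alpha P^{1-\alpha}$ | $k$ |
| $j^{-1/2}$ | $\sqrt{kP}$ | $k\log(eP/k)$ |
| $j^{-\alpha}$, $0<\alpha<\frac12$ | $k^\alpha P^{1-\alpha}$ | $k^{2\alpha}P^{1-2\alpha}$ |

For $\alpha>1/2$, the size of the library does not affect the rate at all.

Xiong (2026) notes that $\alpha=1/2$ matches the calibration of Didisheim et al. (2024). At this decay, once $P\gg T^2$, every PC can be assigned to the overfitting space. Nevertheless, the top $o(T/\log P)$ PCs can all be priced.

### 4.2 Negative Ridge

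With random volatility, the self-induced penalty differs across dates, and one number cannot cancel it. Consider
$$F=e_1+e_2+\sigma\Lambda_0^{1/2}\varepsilon,\qquad \Lambda_0=\operatorname{diag}(j^{-1/2}),\tag{1}$$
where $\varepsilon$ has independent uniform signs and $\sigma^2$ is independent and uniform on $[\frac12,\frac32]$. Here $\kappa\le16$, $\delta_2=0$ and $D_2\le2+2\log P$.

**Proposition 1.** *Fix $\eta\in(0,1)$. There is $c_\eta>0$ such that, in model (1) with $P\ge T^{2+\eta}$, with probability tending to one,*
$$\delta\big(a\,\hat\beta^{\rm all}(z)\big)\ge c_\eta$$
*for all $a\in\mathbb R$ and all $z\in\mathbb R$ at which $\mathbb F\mathbb F^\top+TzI$ is invertible. Moreover, sample PCR converges to zero in $\|\cdot\|_\Omega$ in probability, uniformly over the number of components.*

Because $a$ is free, ridge falls short in Sharpe ratio as well as in pricing error. In the same model, $\hat\beta^{\rm cross}$ is consistent whenever $\log P=o(T)$. By Theorem 2, no estimator is uniformly consistent beyond that point for this spectrum.

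### 4.3 Pricing Without Predicting

We now build the factors from stocks. Let $\psi$ map characteristics to $P$ features, and let
$$R_{i,t}=\psi(Z_{i,t-1})^\top Bf_t+\sigma_t\varepsilon_{i,t},\qquad F_t=N^{-1/2}\sum_{i=1}^N\psi(Z_{i,t-1})R_{i,t},$$
where $f_t\in\mathbb R^K$ is latent and $B\in\mathbb R^{P\times K}$ is unknown.

**Assumption 3 (Panel).** The pairs $(f_t,\sigma_t)$, the $Z_{i,t}$ and the $\varepsilon_{i,t}$ form three independent i.i.d. families. They are normalized by
$$\mathbb E\psi\psi^\top=I,\qquad \mathbb Eff^\top=I,\qquad \mathbb E\varepsilon=0,\qquad \mathbb E\varepsilon^2=\mathbb E\sigma^2=1 .$$
For unit vectors $u$, the norms $\|u^\top\psi\|_{L^8}$, $\|u^\top f\|_{L^4}$, $\|\sigma\|_{L^4}$ and $\|\varepsilon\|_{L^4}$ are at most $L$. Finally, $\|B\|_F\le1$ and $B^\top B\succeq sI$, with strength $s\ge1/N$.

With $\gamma=\mathbb Ef$, the SDF $1-\gamma^\top f$ prices every stock. A *trading rule* $w\in\mathbb R^N$ is any function of the training panel and the current characteristics. Measure its error by
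$$\Delta^2(w)=\mathbb E\big[(w^\top R_{T+1}-\gamma^\top f_{T+1})^2\mid\text{training data}\big].$$
By Cauchy–Schwarz, the SDF $1-w^\top R_{T+1}$ misprices no strategy of unit second moment by more than $\Delta$. A coefficient vector $\beta$ defines the rule $w_i=N^{-1/2}\psi(Z_{i,T})^\top\beta$.

**Theorem 4.** *(1) Under Assumption 3, with $C_L$ depending only on $L$,*
$$\mathbb E\big[1\wedge\Delta^2(\hat\beta^{\rm cross})\big]\le C_L\Big(\frac1{Ns}+\frac{K+\log T}{T}+\frac{P}{N^2s^2T}\Big).$$

*For parts (2) and (3), let in addition $K=1$, $\sigma\equiv1$ and $\varepsilon$ be Gaussian, and average over $B$ uniform on $\{\pm\sqrt{s/P}\}^P$.*

*(2) Every trading rule with finite conditional second moments satisfies*
$$\mathbb E[1\wedge\Delta^2]\ge c\gamma^2\Big\{1\wedge\Big(\frac1{Ns}+\frac{P}{N^2s^2T}\Big)\Big\},\qquad \mathbb E[\mathrm{SR}^2]\le\frac{4N^2s^2T}{P},$$
*where $\mathrm{SR}$ is its out-of-sample Sharpe ratio.*

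*(3) For every function $\hat h$ estimated from the panel, the squared uncentered correlation between $\hat h(Z)$ and $\psi(Z)^\top B$ has expectation at most $4NsT/P$.*

Take $s$ and $\gamma\neq0$ fixed, $N,T\to\infty$ and $NT\ll P\ll N^2T$. The SDF is then estimated consistently, but no forecast is asymptotically correlated with the expected return $\gamma\,\psi(Z)^\top B$. The reason is diversification. Portfolio weights whose correlation with the loadings is much larger than $N^{-1/2}$ already replicate the factor.

Part (3) also applies to the estimator's own weight function. In this regime an SDF can be accurate while its weights say almost nothing about which stocks earn a premium.

For a concrete case, let $\psi$ be an orthonormal basis of the polynomials of degree at most $\ell$ in $d$ characteristics with a log-concave joint law. Then $P=\binom{d+\ell}{\ell}$, and the $L^8$ condition holds with a constant depending only on $\ell$ (Carbery and Wright, 2001). Forecasting stops at $d^\ell\asymp NT$, while pricing continues to $d^\ell\asymp N^2T$.

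## 5 Discussions

The unavoidable squared pricing error of a large library is of order $D_k/T$. Any further loss from self-induced regularization can be removed, including under fat tails and random volatility.

We have not optimized constants, and the four-way split will be costly in short samples. We report no simulations or empirical tests. Our criterion also uses an independent test date. In a rolling backtest with persistent characteristics, recent returns carry information about current loadings, and the lower bounds of Theorem 4 do not apply. The limits in that setting remain open.

# Appendix

## A Proof of Theorem 1

### A.1 Two Lemmas

The first lemma is a regularized form of the lower-tail bounds of Koltchinskii and Mendelson (2015) and Oliveira (2016).

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. with second-moment matrix $\Gamma$ and $\mathbb E(u^\top\xi)^4\le\kappa(u^\top\Gamma u)^2$ for all $u$. Let $A\succeq0$ satisfy $\Gamma+A\succ0$ and $\operatorname{tr}\Gamma(\Gamma+A)^{-1}\le n/(1024\kappa)$. Then, with probability at least $1-e^{-n/(32\kappa^2)}$,*
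$$n^{-1}\sum_t\xi_t\xi_t^\top+A\succeq\tfrac12(\Gamma+A).$$

*Proof.* Change coordinates so that $\Gamma+A=I$. Let $\varphi(x)=x^2\wedge\kappa$. Since $x^2-\varphi(x)\le x^4/(4\kappa)$, every unit vector $u$ has $\mathbb E\varphi(u^\top\xi)\ge u^\top\Gamma u-\frac14$. Put
$$Z=\sup_{\|u\|=1}\Big\{\mathbb E\varphi(u^\top\xi)-n^{-1}\sum_t\varphi(u^\top\xi_t)\Big\}.$$
The function $\varphi$ is $2\sqrt\kappa$-Lipschitz, so symmetrization and contraction give $\mathbb EZ\le4\sqrt{\kappa\operatorname{tr}\Gamma/n}\le\frac18$.

One observation changes $Z$ by at most $\kappa/n$. The bounded-differences inequality gives $Z\le\frac14$ with the stated probability. On that event, $n^{-1}\sum_t(u^\top\xi_t)^2\ge u^\top\Gamma u-\frac12$ for all unit $u$. ∎

**Lemma 2.** *Let $W$ be a fixed subspace of dimension at most $m$, where $m\ge1$. Let $\beta_W$ minimize $\delta$ over $W$, and let $\hat\beta_W$ be a least-squares fit of $\mathbf 1$ over $W$ from $n$ observations. Then*
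$$\mathbb E\big[1\wedge\|\hat\beta_W-\beta_W\|_\Omega^2\big]\le C\kappa^2m/n .$$

*Proof.* We may assume $m\le n/(1024\kappa)$. Let $\xi$ collect the returns on an $\Omega$-orthonormal basis of $W$, and let $M=1-\beta_W^\top F$. Then $\mathbb E\xi M=0$ and $\|M\|_{L^4}\le2\kappa^{1/4}$, so $\mathbb E\xi_j^2M^2\le4\kappa$.

On the event of Lemma 1 with $A=0$, the normal equations give $\|\hat\beta_W-\beta_W\|_\Omega\le2\|n^{-1}\sum_t\xi_tM_t\|$. The right side has second moment at most $16\kappa m/n$. The complementary event has probability at most $32\kappa^2/n$. ∎

### A.2 The Cross-PCs Span the Leading Factors

**Proposition 2.** *Let $k\ge1$ and $16D_k\le m\le n$. For every $\beta_0\in H_k$ with $\|\beta_0\|_\Omega\le1$,*
$$\mathbb E\Big[1\wedge\min_{\beta\in W_m}\|\beta-\beta_0\|_\Omega^2\Big]\le C\kappa^2D_k/n .$$

*Proof.* Rotate and rescale so that $\Omega=\Lambda$ and $\lambda_k=1$. Write $D=D_k$ and $S=D-k$. We may assume $D\le n/(2048\kappa)$. Set
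$$\xi_t=\Lambda^{-1/2}F_t,\qquad U_i=n^{-1/2}\,\mathbb F_i\Lambda^{-1/2},$$
so that $G=U_2\Lambda U_1^\top$. Let $\Theta$ be the set of vectors of norm at most 1 supported on the first $k$ coordinates. Note that $\Lambda^{-1}\Theta\subset\Theta$.

Let $\Pi_1$ and $\Pi_2$ project onto the right and left singular vectors of $G$ with index above $m$. Then $\Pi_2G=G\Pi_1$.

**Step 1: A good event.** We show that, outside probability $C\kappa^2/n$,
$$U_i^\top U_i+\Lambda^{-2}\succeq\tfrac12(I+\Lambda^{-2})\qquad(i=1,2),\tag{2}$$
$$\|G\Pi_1\|\le\tfrac12,\tag{3}$$
$$U_1\Lambda^2U_1^\top\preceq2G^\top G+I.\tag{4}$$

Lemma 1 gives (2), because $\sum_j\lambda_j^2/(1+\lambda_j^2)\le D$.

For (3), let $\Lambda_>$ be $\Lambda$ with its first $k$ entries set to zero. Minkowski's inequality gives $\mathbb E\|A\xi\|^4\le\kappa\|A\|_F^4$ for any matrix $A$. Apply Chebyshev's inequality to block 1, and then to block 2 given block 1. Outside probability $2\kappa/n$,
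$$\|U_1\Lambda_>\|_F^2\le2S,\qquad\|U_2\Lambda_>U_1^\top\|_F^2\le4S .$$
The matrix $G$ differs from $U_2\Lambda_>U_1^\top$ by rank at most $k$. Its $(m+1)$-th singular value is therefore at most $\sqrt{4S/(m+1-k)}\le\frac12$.

For (4), condition on block 1. The vectors $U_1\Lambda\xi_t$, with $t$ in block 2, have second-moment matrix $\Gamma=U_1\Lambda^2U_1^\top$ and empirical second-moment matrix $G^\top G$. When $\|U_1\Lambda_>\|_F^2\le2S$, Weyl's inequality gives $\operatorname{tr}\Gamma(\Gamma+I)^{-1}\le k+2S\le2D$. Lemma 1 with $A=I$ yields (4).

Let $\mathcal E_i$ be the event in (2) for block $i$, and let $\mathcal E$ be the event that (2)–(4) all hold. Write
$$[X]=\big(\mathbb E\|X\|^2\mathbb 1_{\mathcal E}\big)^{1/2},\qquad\epsilon^2=2\kappa D/n .$$

**Step 2: Each block replicates any leading portfolio.** Fix $\theta\in\Theta$. Put $u=\Lambda^{-1}\theta$ and $h=u-U_i^\top U_iu$. Each coordinate of $h$ has mean zero and variance at most $\kappa/n$.

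Let $c_i$ minimize $\|\Lambda U_i^\top c-\Lambda h\|^2+\|c\|^2$, and set $r_i=\Lambda U_i^\top c_i-\Lambda h$. The minimum value is $h^\top(U_i^\top U_i+\Lambda^{-2})^{-1}h$. By (2),
$$\mathbb E\big(\|r_i\|^2+\|c_i\|^2\big)\mathbb 1_{\mathcal E_i}\le2\sum_j\frac{\lambda_j^2}{1+\lambda_j^2}\,\mathbb Eh_j^2\le\epsilon^2.\tag{5}$$
The vector $a_i=U_iu+c_i$ depends only on block $i$ and satisfies
$$\Lambda U_i^\top a_i=\theta+r_i.\tag{6}$$

**Step 3: The discarded directions carry little signal.** Define
$$\phi=\max_{i=1,2}\ \sup_{\theta\in\Theta}\,[\Pi_iU_i\theta]\le1 .$$
Multiply (6) for $i=1$ by $\Pi_2U_2$ to obtain $\Pi_2U_2\theta=G\Pi_1a_1-\Pi_2U_2r_1$. On $\mathcal E$, (3) gives
$$\|\Pi_2U_2\theta\|\le\tfrac12\|\Pi_1U_1u\|+\tfrac12\|c_1\|+\|U_2r_1\| .$$
The blocks are independent, so $\mathbb E\|U_2r_1\|^2\mathbb 1_{\mathcal E_1}=\mathbb E\|r_1\|^2\mathbb 1_{\mathcal E_1}\le\epsilon^2$. Since $u\in\Theta$, we get $[\Pi_2U_2\theta]\le\frac12\phi+\frac32\epsilon$.

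The same argument applies with the blocks exchanged and $G^\top$ in place of $G$. Taking suprema gives $\phi\le\frac12\phi+\frac32\epsilon$, so $\phi\le3\epsilon$.

**Step 4: Conclusion.** Take $\theta=\Lambda^{1/2}\beta_0$ and $b=\Pi_1a_1$. By Step 3 and (5), $[b]\le4\epsilon$. The portfolio $\beta=n^{-1/2}\mathbb F_1^\top(a_1-b)$ lies in $W_m$, and (6) gives
$$\Lambda^{1/2}(\beta-\beta_0)=r_1-\Lambda U_1^\top b .$$
On $\mathcal E$, (3) and (4) give $\|\Lambda U_1^\top b\|^2\le2\|Gb\|^2+\|b\|^2\le\frac32\|b\|^2$. Hence $[\Lambda^{1/2}(\beta-\beta_0)]\le6\epsilon$. Adding $\mathbb P(\mathcal E^c)$ completes the proof. ∎

### A.3 Final Step

The minimizer $\beta_0$ of $\delta$ over $H_k$ is an $\Omega$-orthogonal projection of $\beta^*$, so $\|\beta_0\|_\Omega\le1$. By the triangle inequality,
$$\delta(\hat\beta^{(m)})\le\delta_k+\min_{\beta\in W_m}\|\beta-\beta_0\|_\Omega+\|\hat\beta^{(m)}-\beta_{W_m}\|_\Omega .$$
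Proposition 2 and Lemma 2, the latter applied given blocks 1 and 2, prove part (1).

The final regression uses a subspace of dimension at most $1+\log_2n$. That subspace contains zero and each $\hat\beta^{(m)}$ with $m\le n$ a power of two. Apply Lemma 2 given the first three blocks.

- If $k=0$, compare with zero.
- If $k\ge1$ and $32D_k\le n$, compare with a power of two $m\in[16D_k,32D_k]$ and use part (1).
- If $32D_k>n$, the bound is trivial. ∎

## B Proof of Theorem 2

Every law in $\mathcal G(\lambda,k)$ has $\kappa\le3$ and pricing dimension at most $D_k$. Theorem 1(1) with $m=\lceil16D_k\rceil$ gives the upper bound, which is trivial if $m>n$.

For the lower bound, rescale so that $\lambda_k=1$. We bound the Bayes risk under three priors indexed by independent uniform signs $\omega_j$.

**Lemma 3.** *Suppose we observe variables $m_{tj}$, independent of the signs, and $x_{tj}=\omega_jm_{tj}+\sqrt{\ell_j}\,g_{tj}$ with independent standard Gaussian noise. Put $I_j=\sum_t\mathbb Em_{tj}^2/\ell_j$.*

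*(a) The signs are independent under the posterior, and their posterior means satisfy $\mathbb E\bar\omega_j^2\le I_j$.*

*(b) Suppose $\delta^2\ge\sum_j(y_j-c_j\omega_j)^2$ for statistics $y_j$ and constants with $\sum_jc_j^2\le\frac14$. If every $I_j\le\frac12$, then $\mathbb E[1\wedge\delta^2]\ge\frac12\sum_jc_j^2$.*

*Proof.* The likelihood factorizes over $j$. With $q=\sum_tm_{tj}^2/\ell_j$ and $g$ standard Gaussian,
$$\mathbb E\bar\omega_j^2=\mathbb E\,\omega_j\bar\omega_j=\mathbb E\tanh(q+\sqrt q\,g)\le\mathbb Eq,$$
because $\tanh$ is odd and 1-Lipschitz.

For (b), clip $y_j$ to $[-|c_j|,|c_j|]$. This lowers the sum and makes it at most 1. Its expectation is at least $\sum_jc_j^2(1-\mathbb E\bar\omega_j^2)$. ∎

### B.1 Unknown Premia

Let $k'=k\wedge T$. Take a diagonal covariance with entries $\lambda_j$ for $j\le k$ and $\lambda_j/2$ for $j>k$. Take $\mu_j=\omega_j\sqrt{\lambda_j/(4T)}$ for $j\le k'$, and $\mu_j=0$ otherwise. These laws belong to $\mathcal G(\lambda,k)$. For $j\le k'$,
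$$I_j=\tfrac14,\qquad\sqrt{\lambda_j}\,\beta_j^*=\frac{\omega_j}{2\sqrt T\,(1+k'/(4T))}.$$
Lemma 3(b) gives risk at least $ck'/T$. This finishes the case $k=P$, so assume $k<P$ from now on.

### B.2 An Unknown Priced Direction

Make the coordinates $j<k$ independent $N(0,\lambda_j)$. On the remaining coordinates, let $V=\operatorname{diag}(\ell_k,\dots,\ell_P)$, with $\ell_k=\lambda_P/2$ and $\ell_j=\lambda_j/2$ for $j>k$. For a unit vector $v$, set
$$a=\frac{(I-V)v}{\sqrt{v^\top(I-V)v}},\qquad F_{[k:P]}=v+af+V^{1/2}g,$$
where $f$ and $g$ are independent and standard Gaussian.

Then $(V+aa^\top)v=v$. By interlacing, the other eigenvalues of $V+aa^\top$ are at most $\lambda_{k+1}/2,\dots,\lambda_P/2$. Hence $\Omega v=2v$, $\beta^*=v/2$, the Sharpe ratio is 1, and the law belongs to $\mathcal G(\lambda,k)$. Restricting $\hat\beta$ to these coordinates,
$$\delta^2\ge\|\hat\beta-v/2\|_V^2+\big(v^\top\hat\beta-\tfrac12\big)^2.\tag{7}$$

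We fix the magnitudes $|v_j|$, set $v_j=\omega_j|v_j|$ for $j>k$, and reveal the $f_t$ to the estimator. Since $a_j^2\le2v_j^2$, Lemma 3 applies with $m_{tj}=|v_j|+|a_j|f_t$ and
$$I_j\le6Tv_j^2/\lambda_j.\tag{8}$$

Let $p$ be the largest index with $\sum_{k<j\le p}\lambda_j\le2T$. Put $S_1=\sum_{k<j\le p}\lambda_j^2$ and $S_2=\sum_{j>p}\lambda_j^2$.

**The near tail.** Take $v_j^2=\lambda_j/(12T)$ for $k<j\le p$, and put the remaining mass on $v_k$. Then $I_j\le\frac12$. By (7), Lemma 3(b) applies with $c_j^2=\lambda_j^2/(96T)$ and gives risk at least $S_1/(192T)$.

**The far tail.** Let $A=2000$. The previous bound suffices unless $S_2\ge AS_1$. In that case $p<P$, so $\sum_{k<j\le p}\lambda_j\ge T$ and $S_1\ge T\lambda_{p+1}$.

Take $v_j^2=\lambda_j^2/S_2$ for $j>p$, and $v_j=0$ otherwise. With $\epsilon^2=S_2/T$, we have $\|v\|_V^2\le\lambda_{p+1}\le\epsilon^2/A$.

Let $X=(v^\top\hat\beta)^2/\|\hat\beta\|_V^2$, with $0/0=0$. On the event $\delta\le\frac14\wedge(\epsilon/\sqrt A)$, inequality (7) gives $v^\top\hat\beta\ge\frac14$ and $\|\hat\beta\|_V\le2\epsilon/\sqrt A$. Hence $X\ge A/(64\epsilon^2)$ on this event.

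On the other hand, posterior independence, Cauchy–Schwarz and (8) give
$$\mathbb EX\le\sum_{j>p}\frac{v_j^2\,\mathbb E\bar\omega_j^2}{\ell_j}+\max_{j>p}\frac{v_j^2}{\ell_j}\le\frac{12T+2}{S_2}\le\frac{14}{\epsilon^2}.$$
By Markov's inequality, the event has probability at most $896/A<\frac12$. The risk is therefore at least $c(1\wedge S_2/T)$.

Since $D_k=k+S_1+S_2$, the three bounds prove the theorem. ∎

## C Proof of Theorem 3

Normalize so that $\Omega=\Lambda$ and $\lambda_k=1$. We may assume $D:=D_k\ge16T$ and $\delta_{k-1}>0$. Let $Y=\mathbb F\Lambda^{1/2}$, let $Q$ project onto its row space, and put $\theta=\Lambda^{1/2}\beta^*$. Let $u$ be the restriction of $\theta$ to the coordinates $j\ge k$, scaled to unit length. Then $u^\top\theta=\delta_{k-1}$, so
$$\delta_T^{\rm span}=\|\theta-Q\theta\|\ge\delta_{k-1}-\|Qu\| .$$
Moreover, $\|Qu\|^2\le\|Yu\|^2/\lambda_{\min}(YY^\top)$ and $\mathbb E\|Yu\|^2=T\|\Lambda u\|^2\le T$.

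It remains to bound the smallest eigenvalue. Let $\bar\Lambda=\operatorname{diag}(1\wedge\lambda_j)$. Condition on $F_1',\dots,F_T'$, and let $\Pi$ project onto the orthogonal complement of the vectors $\bar\Lambda\Lambda^{-1/2}F_t'$. Since $\Lambda^2\succeq\bar\Lambda\Pi\bar\Lambda$, we have $YY^\top\succeq c_0Y_0Y_0^\top$, where $Y_0$ has i.i.d. $N(0,A)$ rows and $A=\Pi\bar\Lambda^2\Pi$. Here $\|A\|\le1$ and $\operatorname{tr}A\ge D-T$.

For such a matrix, the comparison inequality of Gordon (1985) states that
$$\mathbb E\min_{\|a\|=1}\|Y_0^\top a\|\ge\mathbb E\|A^{1/2}g\|-\sqrt{T\|A\|}.$$
By the Gaussian Poincaré inequality, both $\|A^{1/2}g\|$ and this minimum have variance at most 1. The right side is thus at least $\sqrt{D-T-1}-\sqrt T\ge0.68\sqrt D$. Chebyshev's inequality gives $\lambda_{\min}(YY^\top)\ge c_0D/4$ outside probability $31/D$. Therefore
$$\mathbb E\|Qu\|^2\le\frac{4T}{c_0D}+\frac{31}{D}.\qquad∎$$

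## D Proof of Proposition 1

Constants may depend on $\eta$. Set $\tau=\eta/20$ and $r=\operatorname{tr}\Lambda_0\ge\sqrt P$, and write $\mathbb F\mathbb F^\top=r\operatorname{diag}(\sigma_t^2)+E$. For $y\in\mathbb R$, define
$$J(y)=\{t:|\sigma_t^2-y|\le T^{-1-\tau}\},\qquad w_t(y)=\frac{\mathbb 1\{t\notin J(y)\}}{\sigma_t^2-y},$$
with $w_t(y)=0$ on $J(y)$. The following four statements hold with probability tending to one.

**(a)** $\max_{s,t}|E_{st}|\le C\log P$.

This follows from Hoeffding's inequality and a union bound.

**(b)** $\delta^2(\mathbb F^\top\alpha)\ge c\|\alpha\|^2\log P$ for all $\alpha$.

To see this, retain only the coordinates $j>T^2$. The $T\times T$ matrix $\big(\sum_{j>T^2}j^{-1}\varepsilon_{sj}\varepsilon_{tj}\big)_{s,t}$ has diagonal entries at least $c\log P$. Its off-diagonal part has expected squared Frobenius norm at most 1.

**(c)** For some constant $q$ and all $y$,
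$$|J(y)|\le q,\qquad\|w\|_1\le T^{1+2\tau},\qquad\|w\|_1\le T^{3\tau}\|w\|+|\mathbf 1^\top w| .$$

The first bound fails with probability $O(T^{1+\tau-(q+1)\tau})$, which vanishes for large $q$. Summing over intervals of length $T^{-1-\tau}$ gives the second.

For the third, if $y\notin[\frac12,\frac32]$, the entries of $w$ have one sign. Otherwise, note that with probability tending to one every subinterval of $[\frac12,\frac32]$ of length $T^{-1+\tau}$ contains more than $q$ of the $\sigma_t^2$. This gives $\|w\|\ge T^{1-\tau}$.

**(d)** $\big|\sum_tw_t\sigma_t\varepsilon_{tj}\big|\le C\sqrt{\log T}\,\|w\|$ for $j=1,2$ and all $y$.

Condition on the $\sigma_t$. There are $O(T)$ possible sets $J(y)$. Keeping this set fixed, round $y$ to the grid $T^{-4}\mathbb Z$ if $|y|\le T^2$, and otherwise replace the nonzero entries of $w$ by $-1/y$. Each entry changes by a relative amount $O(T^{-2})$. Only polynomially many directions remain, so Hoeffding's inequality and a union bound apply.

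Now write $a\hat\beta^{\rm all}(z)=\mathbb F^\top\alpha$, let $\delta$ be its error, and take $y=-Tz/r$. The ridge equations read $r(\sigma_t^2-y)\alpha_t=a-(E\alpha)_t$. Hence
$$\alpha=\alpha_{J(y)}+(a/r)w+\rho,\qquad\|\rho\|_1\le\frac{C\log P}{\sqrt P}\,T^{1+2\tau}\|\alpha\|_1\le T^{-4\tau}\|\alpha\|_1,$$
where $\alpha_{J(y)}$ is the restriction of $\alpha$ to $J(y)$.

Let $A=\mathbf 1^\top\alpha$. By (c), $\|\alpha\|_1\le CT^{3\tau}(\|\alpha\|+\|\rho\|_1)+|A|$. Consequently $\|\rho\|_1\le CT^{-\tau}(\|\alpha\|+|A|)$. By (d) and then (b), for $j=1,2$,
$$\Big|\sum_t\alpha_t\sigma_t\varepsilon_{tj}\Big|\le C\sqrt{\log T}\,(\|\alpha\|+\|\rho\|_1)\le C\delta+o(1)|A| .$$
Thus the first two coordinates of $\mathbb F^\top\alpha$ both equal $A(1+o(1))+O(\delta)$, uniformly in $a$ and $z$. They are also within $O(\delta)$ of
$$(\beta_1^*,\beta_2^*)=\frac{(1,\sqrt2)}{2+\sqrt2}.$$
If $\delta\le1$, then $A=O(1)$ and $|\beta_1^*-\beta_2^*|\le C\delta+o(1)$. This proves the first claim.

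Finally, (a) gives $\lambda_{\min}(\mathbb F\mathbb F^\top)\ge r/4$. Every sample PCR estimator therefore has squared norm at most $4T/r\to0$, and $\|\Omega\|\le3$. ∎

## E Proof of Theorem 4

**Part (1).** Constants depend on $L$. Write $F=\sqrt NBf+\zeta$, where
$$\zeta=N^{-1/2}\sum_i\big(\psi(Z_i)R_i-Bf\big).$$
Given $(f,\sigma)$, the summands are i.i.d. and centered. For unit $u$, Hölder's and Minkowski's inequalities give $\|u^\top\psi(Z_i)R_i\|_{L^4}\le2L^3$. Expanding the fourth power of the sum then gives $\|u^\top\zeta\|_{L^4}\le C$. It follows that
$$\Omega=NBB^\top+\mathbb E\zeta\zeta^\top,\qquad I\preceq\mathbb E\zeta\zeta^\top\preceq CI,$$
where the lower bound comes from the idiosyncratic returns.

Assumption 1 holds, since $\|u^\top F\|_{L^4}\le L\sqrt N\|B^\top u\|+C\|u\|\le C\|u\|_\Omega$. Also $\lambda_K\ge Ns$ and $\lambda_j\le C$ for $j>K$, so
$$D_K\le K+CP/(Ns)^2 .$$

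The SDF $1-\gamma^\top f$ is orthogonal to $F$, so $\beta^{*\top}F$ is the projection of $\gamma^\top f$ onto the factors. Hence $\Delta^2(\beta)=\delta^2(\beta)+\Delta^2(\beta^*)$.

Take $\beta_0=B(B^\top B)^{-1}\gamma/\sqrt N$. Since $\|\gamma\|\le1$, we have $\|\beta_0\|^2\le1/(Ns)$ and
$$\Delta^2(\beta_0)=\mathbb E(\beta_0^\top\zeta)^2\le C/(Ns).$$
Projecting $\beta_0$ onto $H_K$ moves it by at most $C\|\beta_0\|$ in $\|\cdot\|_\Omega$. Thus $\delta_K^2+\Delta^2(\beta^*)\le C/(Ns)$, and Theorem 1(2) gives the claim.

**An information bound.** Reveal the training values of $f_t$. Compare the joint law of $B$ and the data with the law under which the data are generated independently of $B$, using zero loadings. The Kullback–Leibler divergence is
$$\tfrac12\sum_{i,t}\mathbb E\big(\psi(Z_{i,t-1})^\top Bf_t\big)^2=NsT/2 .$$

Let $\hat u$ be any unit vector computed from the data, and put $X=\sqrt{P/s}\;\hat u^\top B$. Under the comparison law, $X$ is 1-sub-Gaussian, so $\mathbb Ee^{X^2/4}\le\sqrt2$. The Donsker–Varadhan inequality gives $\mathbb EX^2\le2NsT+2\log2$ under the true law. Since $NsT\ge1$,
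$$\mathbb E(\hat u^\top B)^2\le4Ns^2T/P.\tag{9}$$

**Part (2).** Condition on the training data and $B$. Let $\Psi$ be the $N\times P$ matrix of test features, and put $g=\mathbb E\Psi^\top w$ and $\nu^2=\mathbb E\|w\|^2$. Both are functions of the training data alone. Cauchy–Schwarz gives $\|g\|\le\sqrt N\,\nu$.

Set $\rho=N(g^\top B)^2/\|g\|^2$, with $0/0=0$. Then $|g^\top B|\le\sqrt\rho\,\nu$, and (9) gives
$$\mathbb E\rho\le Ns\wedge\frac{4N^2s^2T}{P}.$$
The strategy has mean return $\gamma\,g^\top B$ and variance at least $\nu^2$, so $\mathrm{SR}^2\le\rho$. Moreover,
$$\Delta^2=\mathbb E(w^\top\Psi B-\gamma)^2+\nu^2\ge(g^\top B-\gamma)^2+\nu^2\ge\frac{\gamma^2}{1+\rho}.$$
Jensen's inequality gives $\mathbb E[1\wedge\Delta^2]\ge\gamma^2/(1+\mathbb E\rho)$, which implies the stated bound.

**Part (3).** Let $g=\mathbb E_Z[\psi(Z)\hat h(Z)]$. Bessel's inequality gives $\|g\|^2\le\mathbb E_Z\hat h^2$. The squared correlation is therefore at most $(g^\top B)^2/(s\|g\|^2)$, and (9) applies. ∎
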